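# Symmetrically Coupled Oscillators: the Exact Range of Hopfield's Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield network with symmetric weights always comes to rest, whatever the time constants of its neurons. The Randomly Coupled Oscillators (RCO) architecture replaces these neurons with heterogeneous damped oscillators $\ddot y+\varepsilon\dot y+\gamma y$, coupled through their positions only. We ask which collections of oscillators inherit Hopfield's theorem, and we answer exactly. Every symmetric network built from a collection converges if and only if no oscillator is underdamped and $\sup a^2\le\inf(\varepsilon^2-\gamma)$, where $a$ is the slower decay rate of an oscillator. Otherwise, some symmetric network has an exponentially stable limit cycle. Heterogeneity alone can therefore sustain a rhythm. For critically damped oscillators, this becomes possible exactly when the frequencies differ by a factor greater than $\sqrt3$. We also prove convergence of the discrete-time model under explicit conditions, which recover the exact criterion as the step size vanishes.

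## 1. Introduction

Recurrent neural networks are used in two complementary ways. Reservoirs forget their initial state and follow their input. Associative memories and energy-based models relax to one of many equilibria, and the equilibrium reached is the result of the computation (Hopfield, 1984; Montanari et al., 2026). Oscillator networks are being developed for both purposes (Rusch & Mishra, 2021; Allibhoy & Pasqualetti, 2026).

Ceni et al. (2023; 2024) introduced a network of heterogeneous damped oscillators that interact only through their positions. They showed that it generalises the leaky Echo State Network (Leaky-ESN), which for symmetric weights is a discretised Hopfield network. This suggests a question: *for which frequencies and dampings does symmetry of the weights still force the network to come to rest?* The usual mechanical energy argument does not apply, because the force $\tanh(\mathbf{Wy}+\mathbf b)$ is in general not a gradient, even when $\mathbf W$ is symmetric.

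Our contributions are the following.

- In Theorem 4.1, we give a necessary and sufficient condition on a collection of oscillators for all of its symmetric networks to converge.
- In Proposition 4.2, we prove convergence under this condition, with no restriction on the size of the network or on the norm or signature of $\mathbf W$.
- In Propositions 4.3 and 4.4, we construct stable limit cycles whenever the condition fails. The second construction mixes two kinds of oscillators, each of which always converges when used alone.
- In Theorem 4.5, we treat the discrete-time model, including the Leaky-ESN.

## 2. Convergent networks background

Cohen & Grossberg (1983) and Hopfield (1984) gave Lyapunov functions for symmetric networks of first-order neurons with arbitrary time constants. Marcus & Westervelt (1989) treated iterated maps, where a lower bound on the spectrum of the weights is also needed. Inertia is known to permit oscillations and chaos in small networks (Babcock & Westervelt, 1986; Wheeler & Schieve, 1997).

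For the RCO architecture, Ceni et al. (2023; 2024) give sufficient conditions for contraction, which require $\|\mathbf W\|$ to be small. The closest result that we know for large weights is due to Stölzle & Della Santina (2024). They prove global asymptotic stability of a related network by writing it as a mechanical system. In our sign convention their $\mathbf W$ is negative definite, and the equilibrium is unique. Neither approach covers indefinite weights with many equilibria. We are not aware of an earlier exact criterion, even for identical oscillators.

Several of our tools are classical. The inequality behind convergence is of the type introduced by O'Shea (1967) and Zames & Falb (1968). The two-neuron cycle uses post-inhibitory rebound (Perkel & Mulloney, 1974; Wang & Rinzel, 1992). Constructing waves with a step activation goes back to Amari (1977), and testing their stability through firing times is standard for spiking networks (Bressloff, 2000).

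## 3. From Hopfield networks to Symmetrically Coupled Oscillators

### 3.1. A single oscillator

An *oscillator* is a pair $(\gamma,\varepsilon)$ of positive numbers. Its impulse response $g$ vanishes for $t\le0$, and for $t>0$ it solves

$$g''+\varepsilon g'+\gamma g=0,\qquad g(0)=0,\quad g'(0^+)=1. \tag{1}$$

The oscillator is underdamped if $\varepsilon^2<4\gamma$. Otherwise it has two real decay rates

$$a=\tfrac12\big(\varepsilon-\sqrt{\varepsilon^2-4\gamma}\big),\qquad \bar a=\tfrac12\big(\varepsilon+\sqrt{\varepsilon^2-4\gamma}\big). \tag{2}$$

In that case, for $t>0$ we have $g>0$, $g'+\bar ag=e^{-at}$ and $(\log g)''=-e^{-\varepsilon t}/g^2<0$. Moreover, a nonzero solution of the unforced equation has at most one zero.

### 3.2. The network

Given $N$ oscillators, let $\boldsymbol\Gamma=\mathrm{diag}(\gamma_j)$ and $\mathbf E=\mathrm{diag}(\varepsilon_j)$. We hold the input constant and absorb it in the bias. The continuous-time model of Ceni et al. (2023) is then

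$$\ddot{\mathbf y}+\mathbf E\dot{\mathbf y}+\boldsymbol\Gamma\mathbf y=\tanh(\mathbf{Wy}+\mathbf b), \tag{3}$$

and their discrete-time model, with step $\tau>0$, is

$$\mathbf y_{k+1}=\mathbf y_k+\tau\mathbf z_{k+1},\qquad \mathbf z_{k+1}=\mathbf z_k+\tau\big(\tanh(\mathbf{Wy}_k+\mathbf b)-\boldsymbol\Gamma\mathbf y_k-\mathbf{Ez}_k\big). \tag{4}$$

The two models have the same equilibria.

**Definition 3.1. Convergent collection.** Let $\mathcal O$ be a nonempty set of oscillators. A *symmetric network over $\mathcal O$* is a system (3) with any $N$, any $\mathbf W=\mathbf W^\top$, any $\mathbf b$, and all $(\gamma_j,\varepsilon_j)\in\mathcal O$, repetitions being allowed. We call $\mathcal O$ *convergent* if every trajectory of every such network converges to an equilibrium.

## 4. Convergence analysis

**Theorem 4.1.** *A collection $\mathcal O$ is convergent if and only if*

$$\varepsilon^2\ge4\gamma\ \text{ on }\mathcal O\qquad\text{and}\qquad \sup_{\mathcal O}a^2\le\inf_{\mathcal O}(\varepsilon^2-\gamma). \tag{5}$$

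*If (5) fails, some symmetric network over $\mathcal O$ has an exponentially stable limit cycle.*

Since $\varepsilon^2-\gamma=a^2+a\bar a+\bar a^2$, the second condition is automatic for a single oscillator. It restricts only the heterogeneity. The theorem follows from the next three propositions.

**Proposition 4.2. Sufficient conditions.** *Suppose that $\mathbf W=\mathbf W^\top$, that no oscillator is underdamped, and that some $\kappa$ satisfies $a_j^2\le\kappa\le\varepsilon_j^2-\gamma_j$ for all $j$. Then every solution of (3) converges to an equilibrium.*

The proof is in Appendix A. It tests the equation against $\kappa\dot{\mathbf y}-\dddot{\mathbf y}$ in place of the velocity. Symmetry of $\mathbf W$ makes the coupling term a total derivative, provided that all neurons use the same $\kappa$. Monotonicity of $\tanh$ gives dissipation, provided that $g_j'''\ge\kappa g_j'$ on $(0,\infty)$. The upper bound on $\kappa$ comes from this inequality at $t=0$, and the lower bound comes from $t\to\infty$.

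**Proposition 4.3. Necessity of damping.** *Take two copies of any underdamped oscillator, with*

$$\mathbf W=-\Lambda\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathbf b=-\frac\Lambda\gamma\begin{pmatrix}1\\1\end{pmatrix}.$$

*For all large $\Lambda$, system (3) has an exponentially stable limit cycle.*

**Proposition 4.4. Necessity of bounded heterogeneity.** *Suppose that two oscillators are not underdamped and satisfy $a_2^2>\varepsilon_1^2-\gamma_1$. Then some symmetric network built from copies of them has an exponentially stable limit cycle.*

The proofs are in Appendices C and D, and share a lemma proved in Appendix B. For Proposition 4.4 we build a pulse that travels around a ring, each neuron firing when its input peaks. We then stabilise it with additional neurons. These act as a one-way controller despite the symmetric weights, because their backward connections reach only neurons that have already fired.

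These cycles cannot be detected through a Hopf bifurcation. Let $\lambda$ be an eigenvalue of the linearisation of (3) at an equilibrium. Then $(\lambda^2+\lambda\mathbf E+\boldsymbol\Gamma)\mathbf v=\mathbf{SWv}$ for some $\mathbf v\neq0$, with $\mathbf S$ positive diagonal. Multiplying by $\mathbf v^*\mathbf S^{-1}$ and taking imaginary parts gives

$$\operatorname{Im}\lambda\cdot\mathbf v^*\mathbf S^{-1}(2\operatorname{Re}\lambda+\mathbf E)\mathbf v=0.$$

Hence every eigenvalue with $\operatorname{Re}\lambda\ge0$ is real, whether or not (5) holds.

We now turn to discrete time.

**Theorem 4.5.** *Suppose that, for each $j$, the polynomial $\lambda^2-(2-\tau\varepsilon_j-\tau^2\gamma_j)\lambda+1-\tau\varepsilon_j$ has roots $0\le\beta_j\le\alpha_j<1$. Suppose also that some $\kappa$ satisfies, for all $j$,*

$$(1-\alpha_j)^2\le\tau^2\kappa\,\alpha_j,\qquad \kappa\,(1-\tau\varepsilon_j-\tau^2\gamma_j)\le(\varepsilon_j+\tau\gamma_j)^2-\gamma_j. \tag{6}$$

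*If $\mathbf W=\mathbf W^\top$ and $2\mathbf E+\tau(\mathbf W-\boldsymbol\Gamma)$ is positive definite, then every trajectory of (4) converges to an equilibrium.*

The proof is in Appendix E. As $\tau\to0$ we have $(1-\alpha_j)/\tau\to a_j$. So if (5) holds strictly, every symmetric network over $\mathcal O$ also converges in discrete time for all small $\tau$.

Conversely, suppose that (5) fails, and let $U$ be a compact neighbourhood of the stable cycle inside its basin. For large $T$, the flow over time $T$ maps $U$ into its interior. By consistency of the scheme, so do $\lceil T/\tau\rceil$ steps of (4) for all small $\tau$. Since $U$ contains no equilibrium, no discrete trajectory starting in $U$ converges.

## 5. Examples

**Independent ranges.** Let $\mathcal O=[\gamma_{\min},\gamma_{\max}]\times[\varepsilon_{\min},\varepsilon_{\max}]$. Both extrema in (5) are attained at $(\gamma_{\max},\varepsilon_{\min})$. Thus $\mathcal O$ is convergent exactly when $\varepsilon_{\min}^2\ge4\gamma_{\max}$.

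**Several time scales.** Let $(\gamma,\varepsilon)=(\omega^2,2\zeta\omega)$, with a common damping ratio $\zeta\ge1$. The criterion becomes

$$\omega_{\max}/\omega_{\min}\le\sqrt{4\zeta^2-1}\,\big(\zeta+\sqrt{\zeta^2-1}\big).$$

At critical damping the bound is $\sqrt3$. For example, $\{(1,2)\}$ and $\{(4,4)\}$ are each convergent, while their union supports a stable limit cycle.

**Leaky-ESN.** Let $\varepsilon_j=1/\tau$, $\gamma_j=1$ and $\tau<1$. Then (6) holds for large $\kappa$, and the matrix condition reads $\lambda_{\min}(\mathbf W)>1-2/\tau^2$. As $\tau\to1$, this is the condition of Marcus & Westervelt (1989). The constant is sharp: one neuron with zero bias and a smaller weight has an orbit that alternates between $y$ and $-y$.

**A tuned reservoir.** For npCIFAR-10, Ceni et al. (2023) select $\tau=0.034$, $\varepsilon=12.7\pm1$ and $\gamma=1.3\pm1$. These values satisfy (6) with $\kappa=1$. Theorem 4.5 then covers every symmetric $\mathbf W$ with $\lambda_{\min}(\mathbf W)>-685$.

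## 6. Conclusion and future works

Hopfield's theorem extends to position-coupled oscillators exactly when none is underdamped and their time scales are close enough in the sense of (5). The second requirement has no counterpart for first-order neurons.

Our construction gives no useful bound on the size of the network in Proposition 4.4, and we do not know whether this size must diverge at the threshold. The exact criterion at a fixed step $\tau$ also remains open.

## A. Proof of Proposition 4.2

We use the following theorem of Ax (1971). If $r\ge1$ and $\ell_1,\dots,\ell_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(\ell_1,\dots,\ell_r,e^{\ell_1},\dots,e^{\ell_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

**Lemma A.1.** *The equation $\boldsymbol\Gamma\mathbf y=\tanh(\mathbf{Wy}+\mathbf b)$ has finitely many real solutions.*

*Proof.* The solutions form a compact real-analytic set. If it is infinite, the curve selection lemma gives a nonconstant analytic arc $\mathbf y(t)$ in it. Put $\mathbf h=\mathbf{Wy}+\mathbf b$ and $\ell_j(t)=2h_j(t)-2h_j(0)$. These functions are not all zero. Relabel so that $\ell_1,\dots,\ell_r$ is a basis of their $\mathbb Q$-span.

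Every $e^{\ell_j}$ is algebraic over $\mathbb C(e^{\ell_1},\dots,e^{\ell_r})$. Every $y_j=\gamma_j^{-1}\tanh h_j$ is rational in $e^{\ell_j}$, and every $\ell_j$ is affine in $\mathbf y$. So the transcendence degree in Ax's theorem is at most $r$, a contradiction. □

Now let $\mathbf y$ solve (3), and put $\mathbf h=\mathbf{Wy}+\mathbf b$ and $\mathbf f=\tanh\mathbf h$. Since $\mathbf f$ is bounded, $\mathbf y$ and each of its derivatives are bounded for $t\ge0$. We estimate

$$J(T)=\int_0^T(\mathbf h-\mathbf f)\cdot(\kappa\dot{\mathbf y}-\dddot{\mathbf y})\,dt$$

in two ways.

**Lower bound.** Fix a neuron and drop its index. The function $\nu=g'''-\kappa g'$ on $(0,\infty)$ satisfies

$$\nu(0^+)=\varepsilon^2-\gamma-\kappa\ge0,\qquad \nu'+\bar a\nu=a(\kappa-a^2)e^{-at}\ge0.$$

Hence $\nu\ge0$. Also $\int_0^\infty\nu=-g''(0^+)=\varepsilon$.

Extend $f$ by $f(0)$ to negative times. Then $y-g*f$ solves the unforced equation for $t>0$. Differentiating three times gives, for some $c>0$,

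$$\kappa\dot y-\dddot y=-\dot f+\int_0^\infty\nu(s)\big(f(t)-f(t-s)\big)\,ds+O(e^{-ct}). \tag{7}$$

Let $\varphi$ be a primitive of $\operatorname{artanh}(x)-x$. It is convex, $h-f=\varphi'(f)$, and $\varphi(f(t))$ is bounded. Multiplying (7) by $\varphi'(f(t))$ and using convexity,

$$(h-f)(\kappa\dot y-\dddot y)\ge-\frac{d}{dt}\varphi(f)+\int_0^\infty\nu(s)\big[\varphi(f(t))-\varphi(f(t-s))\big]ds-O(e^{-ct}).$$

The integral of the bracket over $t\in[0,T]$ is $O(s)$, uniformly in $T$. Since $\nu$ decays exponentially, $J(T)$ is bounded below.

**Evaluation.** Put $\mathbf M=\mathbf W-\boldsymbol\Gamma$. By (3), $\mathbf h-\mathbf f=\mathbf{My}+\mathbf b-\mathbf E\dot{\mathbf y}-\ddot{\mathbf y}$. Since $\mathbf M$ is symmetric, the integrand of $J$ equals $\dot V-\kappa\,\dot{\mathbf y}\cdot\mathbf E\dot{\mathbf y}-\ddot{\mathbf y}\cdot\mathbf E\ddot{\mathbf y}$, where

$$V=\kappa\big(\tfrac12\mathbf y\cdot\mathbf{My}+\mathbf b\cdot\mathbf y\big)-(\mathbf{My}+\mathbf b)\cdot\ddot{\mathbf y}+\tfrac12\dot{\mathbf y}\cdot(\mathbf M-\kappa\mathbf I)\dot{\mathbf y}+\tfrac12\|\ddot{\mathbf y}\|^2+\dot{\mathbf y}\cdot\mathbf E\ddot{\mathbf y}.$$

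As $V$ is bounded and $\kappa>0$, both $\dot{\mathbf y}$ and $\ddot{\mathbf y}$ are square integrable. They are uniformly continuous, so they tend to zero. The limit set of the trajectory is therefore a connected set of equilibria. By Lemma A.1, it is a single point. □

## B. Pulse waves

Both counterexamples are first built for the *relay network*

$$\ddot x_i+\varepsilon_i\dot x_i+\gamma_ix_i=2\cdot\mathbb 1\{h_i>0\},\qquad \mathbf h=\mathbf{Wx}+\mathbf b. \tag{8}$$

Its *smoothing* has right-hand side $1+\tanh(\Lambda h_i)$. The substitution $y_i=x_i-1/\gamma_i$ turns the smoothing into a system (3) with weights $\Lambda\mathbf W$.

Fix a spacing $\Delta>0$, a number of sites $2\le n\le\infty$, and finitely many *classes* $k$. Each class has an oscillator with impulse response $g_k$, a bias $b_k$, and a firing interval $(t_{k,+},t_{k,-})$. We call $e=(k,\pm)$ an *event*, with time $t_e$ and sign $s_e=\pm1$. Any two event times must differ by less than $\Delta$.

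Fix also weights $w_{kl}(m)=w_{lk}(-m)$, for $m\in\mathbb Z$. They are $n$-periodic in $m$ if $n<\infty$, and finitely supported if $n=\infty$. Set

$$x_k(t)=2\int_{t_{k,+}}^{t_{k,-}}g_k(t-s)\,ds,\qquad H_k(t)=b_k+\sum_{l}\sum_{m\in\mathbb Z}w_{kl}(m)\,x_l(t-m\Delta).$$

**Definition B.1.** These data form a *pulse wave* if each $H_k$ is positive on its firing interval, has simple zeros at the endpoints, and is negative elsewhere. For $n<\infty$, this is understood modulo $n\Delta$. For $n=\infty$, we also require $b_k<0$.

Place one neuron of each class at each site, and join $(k,i)$ to $(l,j)$ with weight $w_{kl}(j-i)$. This weight matrix is symmetric. For $n<\infty$, a pulse wave gives a periodic solution of (8), in which neuron $(k,i)$ has position $\sum_{m\equiv i\ (\mathrm{mod}\ n)}x_k(t-m\Delta)$ and input $H_k(t-i\Delta)$.

For events $e,e'$ of classes $k,l$, define

$$(\mathbf A_j)_{ee'}=\frac{2s_{e'}\,w_{kl}(-j)\,g_l(t_e-t_{e'}+j\Delta)}{H_k'(t_e)},\qquad \mathbf A(z)=\sum_{j\ge0}\mathbf A_jz^j. \tag{9}$$

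When events are ordered by time, $\mathbf A_0$ is strictly triangular. Differentiating $H_k$ shows that $\mathbf A(1)\mathbf 1=\mathbf 1$. We call the wave *stable* if the only zero of $\det(\mathbf I-\mathbf A(z))$ in $|z|\le1$ is a simple zero at $z=1$.

**Lemma B.2.** *If a pulse wave with $n<\infty$ is stable, then the smoothing has an exponentially stable limit cycle for all large $\Lambda$.*

*Proof.* Along the periodic relay solution, consider the linear equation

$$\ddot\xi_i+\varepsilon_i\dot\xi_i+\gamma_i\xi_i=\sum_{t_*:\,h_i(t_*)=0}\frac{2(\mathbf W\boldsymbol\xi)_i(t_*)}{|\dot h_i(t_*)|}\,\delta_{t_*}. \tag{10}$$

Call $\theta=(\mathbf W\boldsymbol\xi)_i(t_*)/\dot h_i(t_*)$ the *advance* of the event at $t_*$. This event contributes $2s_e\theta\,g_i(t-t_*)$ to $\xi_i$. The solution $\boldsymbol\xi=\dot{\mathbf x}$ has all advances equal to one.

Start (10) just before the earliest $t_e$, and let $\boldsymbol\theta_m$ collect the advances at the times $t_e+m\Delta$. Then

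$$\boldsymbol\theta_m=\sum_{j=0}^m\mathbf A_j\boldsymbol\theta_{m-j}+\mathbf r_m,$$

where $\mathbf r_m$ comes from the initial data and decays exponentially. By stability, the generating function $(\mathbf I-\mathbf A(z))^{-1}\sum_m\mathbf r_mz^m$ is analytic on a disc of radius greater than one, except for at most a simple pole at $1$. Its residue lies in $\ker(\mathbf I-\mathbf A(1))$, which is spanned by $\mathbf 1$.

Hence $\boldsymbol\theta_m\to c\mathbf 1$ exponentially for some $c$, and $\boldsymbol\xi-c\dot{\mathbf x}$ tends to zero together with its derivative. So the monodromy of (10), taken modulo the direction of the orbit, is a linear map $D$ with spectral radius less than one.

Let $X_0$ be the relay state at the starting time. Consider solutions of the smoothing with initial state $X$, where $(\Lambda,X)\to(\infty,X_0)$. Over two periods their positions are bounded in $C^2$, so subsequences converge in $C^1$. A limit solves the $i$-th relay equation wherever $h_i\ne0$. Suppose that it agrees with the periodic solution up to time $t$. Each $h_i$ is $C^1$, and is either nonzero at $t$ or has a simple zero there. It therefore has the same sign for both solutions just after $t$, and the solutions agree a little longer. Thus the limit is the periodic solution.

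The variational equation of the smoothing has the gains $\Lambda\operatorname{sech}^2(\Lambda h_i(t))$. These tend to zero uniformly away from the events. Near an event, the substitution $t\mapsto h_i(t)$ shows that their integral tends to $2/|\dot h_i(t_*)|$. By Gronwall's inequality, the variations $\boldsymbol\xi$ are uniformly bounded and uniformly Lipschitz. Passing to the limit in the variation-of-constants formula shows that they converge to solutions of (10). Their derivatives converge at non-event times.

Consequently, the return maps $\Pi_\Lambda$ on a hyperplane transversal to the orbit at $X_0$ satisfy $\Pi_\Lambda(X)\to X_0$ and $\Pi_\Lambda'(X)\to D$ as $(\Lambda,X)\to(\infty,X_0)$. Choose a norm with $\|D\|<1$. For all large $\Lambda$, the map $\Pi_\Lambda$ is a contraction of a small fixed ball into itself. Its fixed point gives the limit cycle. □

## C. Proof of Proposition 4.3

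We use one class, $n=2$, zero bias, and $w(m)=-1$ for odd $m$, $w(m)=0$ for even $m$. The smoothing is then the network in the statement. After rescaling time and position, we may assume $\varepsilon=2\mu$, $\gamma=1+\mu^2$ and $g(t)=e^{-\mu t}\sin t$ for $t\ge0$. We take the firing interval $(0,\pi)$.

**The wave.** By the intermediate value theorem, we can choose $\Delta\in(3\pi/2,2\pi)$ with

$$\tanh q=-\mu\tan\Delta,\qquad\text{where } q=\mu\Delta.$$

With $\lambda=-\mu+i$, this choice gives

$$Z:=\lambda\sinh(\lambda\Delta)=\gamma\cosh q\,|\sin\Delta|>0.$$

Let $X$ be the position of the neuron at site $0$, so that $H(t)=-X(t+\Delta)$. For $\pi\le t\le2\Delta$, summing a geometric series gives

$$X(t)=2\operatorname{Im}\frac{e^{\lambda t}(1-e^{-\lambda\pi})}{\lambda(1-e^{2\lambda\Delta})}=-\frac{1+e^{\mu\pi}}{Z}\,e^{-\mu(t-\Delta)}\sin(t-\Delta). \tag{11}$$

On this range, $X$ is negative exactly on $(\Delta,\Delta+\pi)$ and has simple zeros at the endpoints only.

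It remains to show that $X>0$ on $[0,\pi]$. Evaluating (11) at $2\Delta$ gives

$$0<X(0)\le\frac{2}{\gamma\cosh q},\qquad \dot X(0)=-\mu(1+\coth q)X(0).$$

Since $\mu<q/4$ and $\coth q\le1+1/q$, we have $\mu^2(1+\coth q)^2\le q^2/2+1/8$. Therefore

$$\dot X(0)^2+\gamma X(0)^2\le\frac{2\,(9/8+q^2/2)}{\cosh q}\,X(0)<4X(0).$$

The quantity $\dot X^2+\gamma X^2-4X$ is nonincreasing on $[0,\pi]$, so it stays negative. This forces $X>0$ there, and we have a pulse wave.

**Stability.** Since $g(t+\pi)=-e^{-\mu\pi}g(t)$ for $t\ge0$, the two rows of $\mathbf A(z)$ coincide. Put $\zeta=e^{-q}z$ and $s=\zeta+1/\zeta$. From (9) and (11),

$$\det(\mathbf I-\mathbf A(z))=1+2Z\sum_{j\ge1\text{ odd}}\zeta^j\sin(j\Delta)=\frac{s^2+2Zs\sin\Delta-4\cos^2\Delta}{s^2-4\cos^2\Delta}.$$

The determinant equals $1$ at $z=0$. On $0<|\zeta|<1$, the map $\zeta\mapsto s$ is injective and omits $[-2,2]$. The zero at $z=1$ shows that one root of the numerator is $s=2\cosh q$. The other root is then $-2\cos^2\Delta/\cosh q\in[-2,2]$. So the wave is stable, and Lemma B.2 applies. □

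## D. Proof of Proposition 4.4

For $k=1,2$, write

$$Q_k=\partial^2+\varepsilon_k\partial+\gamma_k,\qquad L_k=\partial^2-\varepsilon_k\partial+\gamma_k.$$

Time reversal exchanges $Q_k$ and $L_k$. The hypothesis gives $a_2>\bar a_1$, and hence $\varepsilon_2>\varepsilon_1$ and $\gamma_2>\gamma_1$.

### D.1. Input profiles

**Lemma D.1.** *There are $K_{kl}\in C_c^\infty(\mathbb R)$, with $K_{kl}(t)=K_{lk}(-t)$, such that each $h_k=\sum_{l=1}^2K_{kl}*g_l$ has compact support and a unique global maximum, located at $0$, with $h_k''(0)<0$.*

*Proof.* It suffices to find $U_1,U_2\in C_c^\infty$ such that $U_1+U_2$ is even and each $L_kU_k$ has a unique global minimum at $0$, which is nondegenerate. Indeed, write $U_1=e_1+o$ and $U_2=e_2-o$, with $e_k$ even and $o$ odd. Set

$$K_{kk}=-L_kQ_ke_k,\qquad K_{12}=-L_1Q_2o,\qquad K_{21}=L_2Q_1o.$$

These kernels have the required symmetry. Since convolution with $g_l$ inverts $Q_l$, they give $h_k=-L_kU_k$.

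*Near the origin.* Given $u$ and $v$, let $p_k$ be the polynomials of degree at most four such that $L_kp_k=t^2+O(t^3)$ and

$$p_1(0)=u,\quad p_1'(0)=-v,\qquad p_2(0)=1,\quad p_2'(0)=v.$$

They satisfy $p_k'''(0)=(\varepsilon_k^2-\gamma_k)p_k'(0)-\varepsilon_k\gamma_kp_k(0)$. So $p_1+p_2$ is even if we define $u$ by

$$\varepsilon_1\gamma_1u=(\varepsilon_2^2-\gamma_2)v-\varepsilon_2\gamma_2-(\varepsilon_1^2-\gamma_1)v.$$

At $v=a_2$, the right-hand side equals $a_2(a_2^2-\varepsilon_1^2+\gamma_1)$, which is positive by hypothesis. We may therefore fix $a_2/2<v<\tilde v<a_2$ with $u>0$.

*Away from the origin.* Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a large $S$, put $\tilde g(r)=\chi(r/S)g_1(r)$. Let $c=\frac12(a_2-\tilde v)(\bar a_2-\tilde v)$. Choose a smooth nonincreasing $\rho$ that equals $\tilde v$ on $[0,S]$, is eventually zero, and has $\rho'\ge-c$. Then $Y(r)=\exp\int_0^r\rho$ satisfies

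$$L_2Y=\big(\rho'+(a_2-\rho)(\bar a_2-\rho)\big)Y\ge c.$$

For $r\ge0$, define

$$U_1^+=u,\qquad U_1^-=u+\tilde v\tilde g,\qquad U_2^+=Y,\qquad U_2^-=Y-\tilde v\tilde g.$$

We claim that $L_kU_k^+$ and $Q_kU_k^-$ are bounded below by a positive constant when $S$ is large. This is clear for $U_1^+$ and $U_2^+$. It holds for $U_1^-$ because $Q_1\tilde g\to0$ uniformly as $S\to\infty$. For the last function,

$$Q_2U_2^-=L_2Y+2\varepsilon_2Y'-\tilde v\,Q_2\tilde g.$$

On $[S,\infty)$, we have $Y'\ge0$ and $Q_2\tilde g\to0$ uniformly. On $[0,S]$, the bounds $g_1'\le1$ and $g_1\le r$ give

$$Q_2\tilde g=(\varepsilon_2-\varepsilon_1)g_1'+(\gamma_2-\gamma_1)g_1\le\varepsilon_2(1+a_2r)\le2\varepsilon_2e^{\tilde vr}=2\varepsilon_2Y'/\tilde v.$$

The claim follows.

*Gluing.* For a small $\delta>0$, set $U_k=p_k$ on $[-\delta,\delta]$, and

$$U_k(\pm(\delta+r))=U_k^\pm(r)+\big(p_k(\pm\delta)-p_k(0)\big)\chi(r),\qquad r\ge0.$$

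Each $U_k$ is continuous and takes one constant value for large $|t|$, and $U_1+U_2$ is even. As $\delta\to0$, the outward slopes at the junctions tend to the following values.

| Junction | $U_1$ at $\delta$ | $U_1$ at $-\delta$ | $U_2$ at $\delta$ | $U_2$ at $-\delta$ |
|---|---|---|---|---|
| Inner slope | $-v$ | $v$ | $v$ | $-v$ |
| Outer slope | $0$ | $\tilde v$ | $\tilde v$ | $0$ |

Each junction thus contributes a positive atom to $L_kU_k$. The terms containing $\chi$ are $O(\delta)$ in $C^2$. So, for small $\delta$, the measure $L_kU_k$ equals $t^2+O(t^3)$ near $0$, and is bounded below by a positive constant outside any neighbourhood of $0$.

Convolve both $U_k$ with a narrow, even, nonnegative mollifier. Let $\psi\in C_c^\infty$ be even and equal to $t^2$ near $0$. Since $(L_k\psi)'(0)=-2\varepsilon_k\ne0$, adding a small multiple of $\psi$ to $U_k$ restores $(L_kU_k)'(0)=0$. The origin is then the unique global minimum of $L_kU_k$, and it is nondegenerate. Finally, subtract from $U_k$ its value at infinity. □

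### D.2. A wave on the line

Below, $C^1$ norms are uniform norms on $\mathbb R$. Fix $t_0>0$ such that $t\,h_k'(t)\le0$ for $|t|\le t_0$ and $0.9\le g_k'\le1$ on $(0,4t_0]$.

**Lemma D.2.** *For all small $\Delta$, there is a pulse wave with $n=\infty$ and two classes, one for each oscillator, both firing on $(-d,d)$ with $d=\Delta^2$.*

*Proof.* The function $\bar g_k=x_k/(4d)$ is a moving average of $g_k$. Put

$$R_k(t)=\Delta\sum_l\sum_{m\ne0}K_{kl}(m\Delta)\,\bar g_l(t-m\Delta).$$

Up to one omitted term for each $l$, both $R_k$ and $R_k'$ are Riemann sums of functions of uniformly bounded variation. Hence $\|R_k-h_k\|_{C^1}\le\eta:=C\Delta$ for a constant $C>0$. With $m_0=\lceil2t_0/\Delta\rceil$, choose the symmetric weights for which

$$H_k(t)=b_k+R_k(t)+10\eta\big[\bar g_k(t+m_0\Delta)+\bar g_k(t-m_0\Delta)\big]-c_k\eta\,\bar g_k(t).$$

Determine $b_k$ and $c_k$ by $H_k(\pm d)=0$.

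For $|t|\le t_0$, the derivative of the bracket lies in $[0.9,1]$. On $[-d,d]$ we have $|R_k'|\le\eta+o(\eta)$, and the mean of $\bar g_k'$ tends to $1/2$. Thus $15\le c_k\le23$ for small $\Delta$, and $b_k=-h_k(0)+O(\eta)<0$. The sign conditions follow from four estimates.

- On $[-t_0,-d]$, we have $H_k'\ge-\eta+9\eta>0$.
- On $[d,t_0]$, we have $H_k'\le\eta+10\eta-13.5\eta<0$.
- On $(-d,d)$, no other site fires, so $H_k''=-c_k\eta/(2d)+O(1)<0$.
- For $|t|\ge t_0$, we have $H_k=h_k-h_k(0)+O(\eta)<0$. □

We will repeatedly use the following *retuning* step. Suppose that a change of the network perturbs an input $H_k$ by a function that is small in $C^1$. Since $x_k(t_{k,+})=0<x_k(t_{k,-})$, small changes of $b_k$ and of the self-weight $w_{kk}(0)$ restore the two zeros of $H_k$. The sign conditions persist, symmetry is kept, and no other class is affected.

### D.3. Stabilising the wave

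Fix the wave of Lemma D.2, with $\Delta+d<t_0$, and call its neurons *main*. Let $G=(-\Delta+d,-d)$ be the gap between the pulses of sites $-1$ and $0$. Split it into three consecutive open intervals $G_0,G_1,G_2$.

Fix a large $M$ that exceeds the range of the weights. Let $i$ run over the main neurons at sites $-M,\dots,-1$, with positions $x_i$ and variations $\xi_i$. Their advances form a vector $\boldsymbol\theta\in\mathbb R^{4M}$, and

$$\xi_i(t)=2\theta_{i,+}\,g_i(t-t_{i,+})-2\theta_{i,-}\,g_i(t-t_{i,-}). \tag{12}$$

A *probe* at $t_*\in G$ is a combination $F=\sum_ip_ix_i$ whose unique global maximum is at $t_*$ and is nondegenerate. Its *reading* is the linear form $\boldsymbol\theta\mapsto\sum_ip_i\xi_i(t_*)$.

**Lemma D.3.** *Probes exist at every $t_*\in G$. The readings of the probes at times in $G_0$ span all linear forms that vanish on $\mathbf 1$.*

*Proof.* At a critical point, a positive solution of the unforced equation has negative second derivative. It therefore has at most one critical point. In particular, the pulse response $x$ of class 1 increases up to a time $T_*>3t_0$ and decreases afterwards.

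Choose $m$ with $m\Delta+T_*\le t_*<(m+1)\Delta+T_*$. Then $-M\le m\le-2$ if $M$ is large. For some $p\ge0$, the function $F(t)=x(t-m\Delta)+p\,x(t-(m+1)\Delta)$ has $F'(t_*)=0$. It is nondecreasing until both pulses have ended, and is a positive unforced solution from then on. So it is a probe.

Small changes of the coefficients that keep $F'(t_*)=0$ again give probes. Hence the coefficient vectors of probes at $t_*$ span the hyperplane $\sum_ip_i\dot x_i(t_*)=0$.

Suppose that all readings at times in $G_0$ vanish on $\boldsymbol\theta$. Then $\xi_i=\alpha(t)\dot x_i$ on $G_0$, for all $i$ and some function $\alpha$. Take two class 1 neurons at different sites. On $G_0$, their velocities are unforced solutions whose continuations have different zeros, so their Wronskian is nonzero. It follows that $\alpha$ is smooth. For both neurons,

$$0=Q_1(\alpha\dot x_i)=(\alpha''+\varepsilon_1\alpha')\dot x_i+2\alpha'\ddot x_i,$$

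and hence $\alpha'=0$. The two translates of $g_i$ in (12) are independent on $G_0$, so $\boldsymbol\theta=\alpha\mathbf 1$. Conversely, every reading vanishes on $\mathbf 1$, because $F'(t_*)=0$. □

**Lemma D.4.** *After adding finitely many classes, we obtain a pulse wave with $n=\infty$ for which the only zero of $\det(\mathbf I-\mathbf A(z))$ in $|z|\le2$ is a simple zero at $1$.*

*Proof.* For each of the four main events $e$ at site $0$, let $\ell_e(\boldsymbol\theta)$ be the variation of the input at $t_e$ that comes from other neurons. The four advances are obtained from the $\ell_e$ by solving an invertible triangular system. They equal $\mathbf B\boldsymbol\theta$, where $\mathbf B=(\mathbf B_1,\dots,\mathbf B_M)$ has $4\times4$ blocks and $\mathbf B\mathbf 1=\mathbf 1$.

Let $\mathbf B^*$ be the matrix that makes all four events copy one fixed event of site $-1$. It also satisfies $\mathbf B^*\mathbf 1=\mathbf 1$. To bring $\mathbf B$ close to $\mathbf B^*$, it therefore suffices to add to each $\ell_e$, approximately, a prescribed linear form that vanishes on $\mathbf 1$.

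We describe the new neurons at site $0$, and repeat them at every site. They use oscillator 1, and we write $g=g_1$. Every link is symmetric.

*Actuators.* For each $k,j\in\{1,2\}$, choose a probe $F$ and a level $c>0$ close to its maximum, so that $\{F\ge c\}$ is an interval inside $G_j$ with transversal endpoints. Add a neuron with input $\sigma(F-c)$, and link it to the main neuron $k$ at site $0$ with weight $\sigma^2$.

The latter link changes the actuator's input only after time $-d$, and does not change its sign when $\sigma>0$ is small. The actuator's advances do not depend on $\sigma$. The main inputs change by $O(\sigma)$ in $C^1$. After retuning, we have a pulse wave whose matrix $\mathbf B$ has changed by an arbitrarily small amount. Fix such a $\sigma$.

*Sensors.* Let $F$ be a probe at $t_*\in G_0$, with reading $\phi$. Add a neuron with input $F-c$, choosing $c$ so that its firing interval has a small length $\delta$. Its position is $O(\delta)$ in $C^1$. At both of its events, $|F'|=\frac12\delta|F''(t_*)|(1+o(1))$ as $\delta\to0$. By (10), its variation is therefore

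$$\frac{8}{\delta|F''(t_*)|}\big[g(t-t_*)\,\phi(\boldsymbol\theta)+o(\|\boldsymbol\theta\|)\big].$$

Link it to actuator $(k,j)$ with weight $r_{kj}\,\delta|F''(t_*)|/8$, where $r_{kj}\in\mathbb R$ is arbitrary. These links change the sensor's input by $O(\delta)$, and only after $G_0$, where that input is negative and bounded away from zero. All other inputs change by $O(\delta)$ in $C^1$, and we retune them.

The sensor's large variation does not affect the advances of the neurons that make up $F$, because their events precede its pulse. Thus, in the limit $\delta\to0$, the only effect is to add $r_{kj}\,g(t-t_*)\phi(\boldsymbol\theta)$ to the input variation of actuator $(k,j)$.

By (10), this adds $r_{kj}\,\phi(\boldsymbol\theta)\,\mathbf u_{kj}$ to the pair $(\ell_{k,+},\ell_{k,-})$. Here $\mathbf u_{kj}$ is a positive combination of the vectors $\big(g(-d-t),\,g(d-t)\big)$, taken at the two event times $t\in G_j$ of the actuator. Since $\log g$ is strictly concave, the ratio $g(d-t)/g(-d-t)$ is strictly monotone on $G$. So $\mathbf u_{k1}$ and $\mathbf u_{k2}$ are independent, and we can add arbitrary multiples of $\phi$ to the four $\ell_e$ separately. By Lemma D.3, finitely many sensors, added with a common small $\delta$, bring $\mathbf B$ as close to $\mathbf B^*$ as we wish.

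*The determinant.* The new events influence only events at their own site. Their columns in $\mathbf A_j$ therefore vanish for $j\ge1$. Factoring out $\mathbf I-\mathbf A_0$, which has determinant one, gives

$$\det(\mathbf I-\mathbf A(z))=\det\Big(\mathbf I_4-\sum_{j=1}^M\mathbf B_jz^j\Big).$$

For $\mathbf B=\mathbf B^*$, the right-hand side is $1-z$. For $\mathbf B$ close to $\mathbf B^*$, Rouché's theorem gives exactly one zero in $|z|\le2$, counted with multiplicity. This zero is $z=1$, since $\mathbf A(1)\mathbf 1=\mathbf 1$. □

### D.4. Closing the ring

Replace the weights of Lemma D.4 by $\sum_{r\in\mathbb Z}w_{kl}(m+rn)$. The inputs become

$$b_k+\sum_{r\in\mathbb Z}(H_k-b_k)(t+rn\Delta).$$

The function $H_k-b_k$ vanishes for very negative $t$, and it decays exponentially with its derivative as $t\to\infty$. So on $|t|\le n\Delta/2$, the new inputs differ from $H_k$ by $o(1)$ in $C^1$ as $n\to\infty$. The same holds for the periodisation of $x_k$. Retuning therefore gives a pulse wave on $n$ sites for all large $n$.

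In (9), the existing terms change by $o(1)$. The new terms have $j\ge n-M$ and decay exponentially in $j$, uniformly in $n$. So $\mathbf A(z)$ converges uniformly to its counterpart on the line, on a fixed disc of radius between $1$ and $2$. By Rouché's theorem, for large $n$ the determinant has exactly one zero in that disc, and this zero is again $z=1$. The wave is stable, and Lemma B.2 completes the proof. □

## E. Proof of Theorem 4.5

Put $\mathbf d_k=\mathbf y_{k+1}-\mathbf y_k$, $\mathbf h_k=\mathbf{Wy}_k+\mathbf b$ and $\mathbf f_k=\tanh\mathbf h_k$. Let $\mathbf P=\mathbf I-\tau\mathbf E=\mathrm{diag}(\alpha_j\beta_j)\succeq0$. For $k\ge1$, system (4) reads

$$\mathbf d_k-\mathbf{Pd}_{k-1}+\tau^2\boldsymbol\Gamma\mathbf y_k=\tau^2\mathbf f_k. \tag{13}$$

The roots $\alpha_j,\beta_j$ lie in $[0,1)$, so trajectories are bounded. Note that (6) forces $\kappa>0$. Define

$$\mathbf m_k=(2+\tau^2\kappa)\mathbf d_k-\mathbf d_{k+1}-\mathbf d_{k-1},\qquad J_n=\sum_{k=2}^n(\mathbf h_k-\mathbf f_k)\cdot\mathbf m_k.$$

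**Lower bound.** Fix a neuron and drop its index. Let $G_i=0$ for $i\le0$, and $G_{i+1}=\beta G_i+\alpha^i$ for $i\ge0$. Extend $f_k$ by $f_0$ to negative $k$. Up to an exponentially decaying term, $y_k=\tau^2\sum_iG_if_{k-i}$. Set

$$\nu_i=G_{i+2}-(3+\tau^2\kappa)(G_{i+1}-G_i)-G_{i-1}.$$

These numbers sum to zero. So, again up to an exponentially decaying term,

$$m_k=\tau^2\sum_{i\ge-1,\ i\ne0}\nu_i\,(f_k-f_{k-i}).$$

Direct computation gives $\nu_{-1}=1$ and

$$\nu_1=\tau^2\big[(\varepsilon+\tau\gamma)^2-\gamma-\kappa(1-\tau\varepsilon-\tau^2\gamma)\big],$$

$$\nu_{i+1}-\beta\nu_i=\alpha^{i-1}(1-\alpha)\big[\tau^2\kappa\alpha-(1-\alpha)^2\big]\qquad(i\ge1).$$

By (6), $\nu_i\ge0$ for all $i\ne0$. With $\varphi$ as in Appendix A,

$$(h_k-f_k)(f_k-f_{k-i})\ge\varphi(f_k)-\varphi(f_{k-i}).$$

The right-hand side sums over $k$ to $O(|i|)$, uniformly in $n$. Since $\nu_i$ decays exponentially, $J_n$ is bounded below.

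**Upper bound.** Consider the positive semidefinite form

$$\langle\mathbf u,\mathbf v\rangle=\sum_{k=2}^n\big[\tau^2\kappa\,\mathbf u_k\cdot\mathbf v_k+(\mathbf u_k-\mathbf u_{k-1})\cdot(\mathbf v_k-\mathbf v_{k-1})\big].$$

Summation by parts gives $J_n=\langle\mathbf h-\mathbf f,\mathbf d\rangle+O(1)$. With $\mathbf M=\mathbf W-\boldsymbol\Gamma$, equation (13) gives

$$\mathbf h_k-\mathbf f_k=\mathbf{My}_k+\mathbf b-\tau^{-2}(\mathbf d_k-\mathbf{Pd}_{k-1}).$$

Write $\mathbf y_k=\frac12(\mathbf y_{k+1}+\mathbf y_k)-\frac12\mathbf d_k$. By symmetry of $\mathbf M$, the contribution of the first term telescopes, as does that of $\mathbf b$. Hence

$$\langle\mathbf{My}+\mathbf b,\mathbf d\rangle=-\tfrac12\langle\mathbf{Md},\mathbf d\rangle+O(1).$$

Since $\mathbf P\succeq0$, the Cauchy–Schwarz inequality gives $\langle\mathbf{Pd}_{\cdot-1},\mathbf d\rangle\le\langle\mathbf{Pd},\mathbf d\rangle+O(1)$. Therefore

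$$J_n\le-\frac1{2\tau}\big\langle(2\mathbf E+\tau\mathbf M)\mathbf d,\mathbf d\big\rangle+O(1).$$

The two bounds imply $\sum_k\|\mathbf d_k\|^2<\infty$. By (13), every limit point of the trajectory is an equilibrium. The equilibria are finite in number by Lemma A.1, and the steps tend to zero, so the trajectory converges to one of them. □
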